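# Limits of Implicit Preconditioning at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

At the edge of stability, an adaptive optimizer obtains curvature information from its own oscillations. Cohen et al. (2025) showed that the central flow of RMSProp assigns a unique *stationary preconditioner* to each Hessian and gradient, and proposed designing optimizers around such preconditioners. We determine how good diagonal stationary preconditioners can be.

Consider positive definite Hessians in dimension $d\ge2$ with condition number at most $K$, which diagonal scaling can reduce to at most $k$, where $2\le k\le K$. Suppose a method's stationary preconditioner exists and varies continuously on positive definite Hessians, and no symmetric Hessian has two of them. We prove that its worst-case effective condition number is $\Omega(\min\{K,\sqrt{dKk}\})$, whatever state the method keeps. RMSProp's value at zero gradient is $\Theta(\sqrt{dKk})$, so it is optimal in this class when $K\ge dk$.

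We also determine what is gained by weakening uniqueness. If uniqueness is required only while negative curvature is less than $\theta$ times the stability threshold, the optimum is $\Theta(\min\{K,K^{1-q}(dk)^q\})$, where $q=\min\{1,\frac12+\frac1{2\theta}\}$. At zero gradient, this is attained by a variant of RMSProp that caps its second moments and raises them to the power $q$.

## 1 Introduction

RMSProp never evaluates a Hessian, yet its preconditioner depends on one. Cohen et al. (2025) explained this using the *central flow*, a differential equation that models the optimizer after its oscillations have been averaged out. With the weights held fixed, the flow has a single stationary preconditioner. At zero gradient, it is the diagonal matrix of least trace that keeps the optimizer stable.

In their experiments this preconditioner usually improves on gradient descent, though not always. They also derive a central flow for a broad class of adaptive methods, and suggest choosing a method for the preconditioner it induces. This raises the question of how much there is to gain.

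We answer this question, up to absolute constants, for diagonal preconditioners that are unique and continuous on positive definite Hessians. Our starting point is that a stationary state depends on the Hessian only through stability and through the directions of oscillation. The rest of the Hessian can be lowered without disturbing it. To guard against this, a method must oscillate especially strongly in coordinates where its preconditioner is small. We show that too strong a preference for those coordinates creates a second stationary state. Conditioning must therefore be traded against uniqueness.

The table summarizes the results for $d\ge 2$ and $2\le k\le K$. Here $K$ bounds the condition number of the Hessian, and $k$ bounds its condition number after the best diagonal scaling.

| Uniqueness requirement | Best worst-case effective condition number | Attained, at zero gradient, by |
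|---|---|---|
| One stationary preconditioner for each positive definite Hessian | $\Theta(\min\{K,dk\})$ | capped RMSProp, power $1$ |
| At most one with relative negative curvature below $\theta$, for $\theta\ge1$ | $\Theta(\min\{K,K^{1-q}(dk)^q\})$ | capped RMSProp, power $q=\frac12+\frac1{2\theta}$ |
| At most one for each symmetric Hessian | $\Theta(\min\{K,\sqrt{dKk}\})$ | capped RMSProp, power $\frac12$ |
| At most one equilibrium in each convex valley (Section 5.3) | $\Theta(\min\{K,\sqrt{dKk}\})$ | capped RMSProp, power $\frac12$ |

Ordinary RMSProp attains the last two rows when $K\ge dk$. The last row involves no negative curvature. In this precise sense, the square root in RMSProp cannot be improved.

Section 3 sets up the problem. Section 4 treats RMSProp. Section 5 gives the lower bounds for general methods, which are our main results, and Section 6 gives the matching method. The central flow was derived heuristically, and we take its stationarity equations as definitions. Complete proofs are in the appendix.

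## 2 Related Work

**Edge of stability.** Cohen et al. (2021, 2022) documented this regime for gradient descent and adaptive methods, and Damian et al. (2023) analyzed the feedback that sustains it for gradient descent. Our class of methods, the notion of a stationary preconditioner, and its uniqueness for RMSProp come from Cohen et al. (2025, Section 5.3.1 and Appendices A.4–A.5). Later work derives the central flow perturbatively (Berthier, 2026), gives another continuous model of Adam (Regis and Chewi, 2026), and studies the discrete oscillations of Adam and RMSProp (Fong and Yang, 2026; Loh et al., 2026). The period-two orbits in Section 4 belong to the sign-vector family studied by Loh et al.

**Conditioning of adaptive optimizers.** The closest quantitative work is Das et al. (2024). For a tuned variant of RMSProp on diagonally dominant quadratics, they prove an iteration bound of $\widetilde O(\min\{K,d\sqrt{dK}\})$. They also observe that Adam can lose to gradient descent on non-diagonal problems. A $\sqrt K$ upper bound has thus appeared before, for a different algorithm and regime. Dauphin et al. (2015) relate RMSProp to row equilibration, and Dereich et al. (2025) obtain local rates below the stability threshold. We know of no earlier lower bound covering the whole class of Cohen et al., or of a trade-off between conditioning and uniqueness.

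**Diagonal scaling.** Scaling by the Hessian's diagonal is within a factor $d$ of optimal (van der Sluis, 1969). Near-optimal scalings can be found by semidefinite programming (Jambulapati et al., 2023), and backtracking comes within $O(\sqrt d)$ (Kunstner et al., 2023). These procedures use information that a stationary oscillation does not supply.

**Powers and caps.** Changing the power of the second moment is an established idea (Chen et al., 2020; Lin et al., 2024), as is bounding the coordinatewise step sizes (Luo et al., 2019). Our matching method combines these ideas with a particular choice of cap.

**Uniqueness of equilibria.** Our lower bound borrows an idea from economics. There, a violation of the weak axiom of revealed preference can be turned into a production technology with two equilibria (Kehoe, 1985; Mas-Colell et al., 1995, Section 17.F). The construction for Theorem 2 is a direct analogue. Theorem 1 needs more, because both states must be stationary for a single symmetric matrix with limited negative curvature.

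## 3 Stationary Preconditioners

### 3.1 From Methods to Rules

Cohen et al. consider methods with an arbitrary finite-dimensional state $\nu$:

$$\nu_t=\nu_{t-1}+G(\nu_{t-1},\nabla L(w_t)),\qquad w_{t+1}=w_t-P(\nu_t)^{-1}\nabla L(w_t).$$

We take $P$ to be positive and diagonal. We work with $D:=2P$, which we also call the preconditioner, and write $D_i$ for its diagonal entries. Stability at a Hessian $H$ then reads $H\preceq D$.

Fix a gradient $g$, and let $\Sigma\succeq0$ denote the covariance of the oscillations. The state is stationary under the central flow when

$$G(\nu,g)+\tfrac12\nabla_g^2G(\nu,g)[D\Sigma D]=0,\qquad D=2P(\nu),\tag{1}$$

$$H\preceq D,\qquad (D-H)\Sigma=0.\tag{2}$$

The Hessian is absent from (1), and the method is absent from (2). This separation is the only feature of the method that our lower bounds use.

**Definition 1.** A *rule* is any set $\mathcal R$ of pairs $(D,\Sigma)$, with $D$ positive diagonal and $\Sigma\succeq0$. We call $D$ *stationary for* a symmetric matrix $H$ if (2) holds for some $(D,\Sigma)\in\mathcal R$.

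Every method defines a rule at each fixed $g$, namely the pairs that satisfy (1) for some $\nu$. A rule may couple the coordinates or treat them unequally. Multiplying all its covariances by a positive constant changes nothing below, and we do so freely.

**Definition 2.** A rule is *regular* if each $H\succ0$ has exactly one stationary preconditioner $\mathcal D(H)$, and $\mathcal D$ is continuous.

For $\theta\in[0,\infty)$, a rule is *$\theta$-unique* if each symmetric $H$ has at most one stationary $D$ with $H\succ-\theta D$. It is *$\infty$-unique* if each symmetric $H$ has at most one stationary $D$.

### 3.2 Measuring a Preconditioner

For $0\prec H\preceq D$, define the *effective condition number*

$$\tau(D,H):=\frac1{\lambda_{\min}(D^{-1}H)}=\min\{t:D\preceq tH\}.$$

At the edge of stability $\lambda_{\max}(D^{-1}H)=1$, so this is the usual preconditioned condition number. The slowest mode of $\dot w=-P^{-1}Hw$ decays at rate $2/\tau$. Gradient descent with its largest stable step has $\tau=\kappa(H)$, the ordinary condition number. The best diagonal preconditioner achieves

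$$\kappa^\star(H):=\min\{t:Q\preceq H\preceq tQ\text{ for some positive diagonal }Q\}.$$

Throughout, $d\ge2$ and $1\le k\le K$. Let $\mathcal H$ be the set of $d\times d$ matrices $H\succ0$ with $\kappa(H)\le K$ and $\kappa^\star(H)\le k$. For a regular rule, put

$$\tau(\mathcal R):=\sup_{H\in\mathcal H}\tau(\mathcal D(H),H).$$

To keep the bounds sharp for nearly diagonal Hessians, we state them in terms of

$$m:=\frac{(k-1)^2}{k},\qquad B_q:=\max\Big\{1,\ \min\big\{K,\ K^{1-q}(dm)^q\big\}\Big\}.$$

For $k\ge2$ we have $k/4\le m\le k$. Finally, set

$$q(\theta):=\min\Big\{1,\ \frac12+\frac1{2\theta}\Big\},\qquad q(0):=1,\qquad q(\infty):=\frac12.$$

## 4 RMSProp

RMSProp uses $G(\nu,g)=(1-\beta_2)(g^{\odot2}-\nu)$ and $P(\nu)=\operatorname{diag}(\sqrt\nu)/\eta$. At $g=0$, equation (1) says that $\Sigma_{ii}=\eta^2/4$ for all $i$. After rescaling, its rule is

$$\mathcal R_{\rm RMS}=\{(D,\Sigma):\Sigma_{ii}=1\text{ for all }i\}.$$

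Conditions (2) are then the optimality conditions for minimizing $\operatorname{tr}D$ over diagonal $D\succeq H$. This rule is regular and $\infty$-unique (Appendix C).

**Proposition 1.** RMSProp's rule satisfies

$$1+\tfrac14\sqrt{(d-1)Km}\ \le\ \tau(\mathcal R_{\rm RMS})\ \le\ 1+\sqrt{dKm}.$$

The lower bound holds for an explicit $H\in\mathcal H$ with nonnegative entries.

RMSProp is therefore exact on diagonal Hessians, but the benefit is fragile. Already at $k=2$, its worst case is of order $\sqrt{dK}$. At $k=K\ge2$, it can be worse than gradient descent by a factor of order $\sqrt d$.

The slowdown also occurs in the discrete algorithm.

**Proposition 2.** Let $H\succ0$ have nonnegative entries, and suppose its RMSProp stationary preconditioner has effective condition number $\tau>2$. Run RMSProp on $\frac12w^\top Hw$, with any $\eta>0$ and $\beta_2\in(0,1)$. It has a locally attracting orbit with $w_t=(-1)^t\frac\eta2\mathbf 1$. For almost every initial state $(w,\nu)$ near this orbit,

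$$\limsup_{t\to\infty}\Big\|\frac{w_t+w_{t+1}}2\Big\|^{1/t}>1-\frac2\tau.$$

Near this orbit the averaged iterates converge to the minimizer, but tuning $\eta$ or $\beta_2$ cannot remove the slow mode. Both propositions are proved in Appendix A.

## 5 General Adaptive Methods

We now allow any rule.

- Section 5.1 shows that a weakly oscillating coordinate can conceal a flat direction.
- Section 5.2 shows that uniqueness forces such a coordinate to exist.
- Section 5.3 obtains the square-root bound using only positive semidefinite Hessians.

The proofs are in Appendix B.

### 5.1 Warm-up: Hiding a Flat Direction

Say that a unit vector $u$ *certifies* $D$ if $(D,\sigma uu^\top)\in\mathcal R$ for some $\sigma\ge0$. In that case, $D$ is stationary for every $H\preceq D$ with $Hu=Du$. The share of coordinate $i$ in the oscillation is

$$\ell_i(D,u):=\frac{D_iu_i^2}{u^\top Du}.$$

**Lemma 1.** Let $D$ be positive diagonal, let $u\ne0$, and suppose $\ell:=\ell_i(D,u)\le\frac12$. For every $T\ge1$ there is an $H$ with $0\prec H\preceq D$ and $Hu=Du$ such that

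$$\tau(D,H)=T,\qquad \kappa(H)\le T\kappa(D),\qquad \frac{(\kappa^\star(H)-1)^2}{\kappa^\star(H)}\le4\ell T.$$

Some coordinate always has share at most $1/d$. This gives a first bound, which needs neither uniqueness nor continuity.

**Corollary 1.** Suppose a rule has a stationary preconditioner for $I+\mathbf 1\mathbf 1^\top$. Then some $H\succ0$ with $\kappa^\star(H)\le k$ has a stationary $D$ with $\tau(D,H)\ge dm/4$.

### 5.2 The Price of Uniqueness

**Theorem 1.** Let $\theta\in[0,\infty]$. Every regular, $\theta$-unique rule satisfies

$$\tau(\mathcal R)\ge\tfrac1{12}B_{q(\theta)}.$$

Here is the idea for $\theta=\infty$. Let $D^{i}$ be the identity with its $i$th entry lowered to a small number $\delta$. To keep the share of coordinate $i$ well above $\delta/d$, a rule must oscillate more in that coordinate than in most others.

Suppose it favors $i$ over $j$ at $D^i$, and $j$ over $i$ at $D^j$. A continuity argument then produces two different preconditioners that are stationary for the same Hessian. Hence, for every pair, at least one of these preferences is absent. Counting pairs gives a coordinate with share $O(\delta/d)$.

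Lemma 1 now allows $T$ of order $\min\{\delta K,dm/\delta\}$, and balancing the two terms gives $\sqrt{dKm}$. For finite $\theta>1$, only a local version of the comparison is available. Chaining it along a curve gives a share of $O(\delta^{(\theta-1)/(\theta+1)}/d)$.

### 5.3 Convex Valleys

For $\theta>1$, the uniqueness requirement concerns Hessians with strong negative curvature, which a designer might be willing to ignore. The square-root bound returns, however, once the oscillations are allowed to move the weights.

A *convex valley* is a loss

$$L(x,y)=\tfrac12x^\top H(y)x,$$

where $x\in\mathbb R^d$, the scalar $y$ ranges over an open interval, and $H$ is $C^3$ with $H(y)\succ0$ and $H''(y)\succ0$. Every point $(0,y)$ is a global minimum.

Train $x$ with the adaptive method and $y$ with gradient descent. At $x=0$, the central flow moves $y$ with velocity proportional to $-\langle\Sigma,H'(y)\rangle$. This is the implicit curvature reduction of Cohen et al. Accordingly, call $y$ an *equilibrium* if some $(D,\Sigma)\in\mathcal R$ satisfies (2) for $H(y)$ and $\langle\Sigma,H'(y)\rangle=0$.

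RMSProp has at most one equilibrium in each convex valley (Appendix C). This property alone forces the same bound for regular rules.

**Theorem 2.** Every regular rule with at most one equilibrium in each convex valley satisfies $\tau(\mathcal R)\ge\frac1{12}B_{1/2}$.

## 6 Capped RMSProp

### 6.1 Deriving the Rule

Fix $q\in[\frac12,1]$. Keep RMSProp's moving average $\nu$, and use the preconditioner

$$P_i(\nu)=\frac{\min\{\nu_i,c\}^{q}}{\eta},\qquad\text{where }c>0\text{ solves}\quad\frac1d\sum_i(\nu_i-c)_+=c.\tag{3}$$

For $\nu\neq0$ the cap $c$ is unique, and it can be found by sorting.

Put $r=1/q-1$ and $M=\max_iD_i$. At $g=0$, equation (1) gives $\nu_i=D_i^2\Sigma_{ii}$. The numbers $\pi_i=(\nu_i-c)_+/(dc)$ sum to one and vanish unless $D_i=M$. Moreover,

$$\nu_i=\min\{\nu_i,c\}(1+d\pi_i)=(\eta D_i/2)^{1+r}(1+d\pi_i).$$

Conversely, any such $D$ and $\pi$ define a state $\nu$ whose cap is $(\eta M/2)^{1+r}$. After rescaling, the rule $\mathcal R_q$ therefore consists of the pairs satisfying

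$$D_i\Sigma_{ii}=D_i^r(1+d\pi_i)\quad\text{for all }i,\tag{4}$$

for some probability vector $\pi$ supported on $\{i:D_i=M\}$.

### 6.2 Matching the Lower Bounds

**Theorem 3.** Let $\theta\in[0,\infty]$ and $q=q(\theta)$. The rule $\mathcal R_q$ is regular and $\theta$-unique, and

$$\tau(\mathcal R_q)\le\min\{2K,\ 2+8K^{1-q}(dm)^q\}\le10B_q.$$

The rule $\mathcal R_{1/2}$ has at most one equilibrium in each convex valley.

The proof is in Appendix C. The power gives the second term in the minimum, and the cap keeps $\tau$ within a factor of two of gradient descent. The method does not need to know $K$ or $k$. Together, Theorems 1 and 3 give

$$\boxed{\ \frac{B_{q(\theta)}}{12}\ \le\ \inf_{\mathcal R\text{ regular and }\theta\text{-unique}}\tau(\mathcal R)\ \le\ 10\,B_{q(\theta)}.\ }$$

## 7 Discussion

**A reason for the square root.** The power $\frac12$ is often motivated by invariance to the scale of the loss. Our lower bounds assume no invariance, and yet they single out the same power. For fixed $d$, $k>1$ and large $K$, every larger power in (3) beats $B_{1/2}/12$. By Theorems 1 and 2, it must then have two stationary preconditioners for some Hessian, and two equilibria in some convex valley.

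**Additional state does not improve the worst case.** The lower bounds allow a method to store the full gradient covariance and process it arbitrarily before choosing a diagonal preconditioner. Method (3) stores $d$ numbers and is within a constant factor of the best such method under the same uniqueness requirement.

**Where improvement is possible.** The cap removes RMSProp's possible $\sqrt d$ loss to gradient descent while preserving both uniqueness properties. If uniqueness is needed only for $\theta\le1$, the power $q=1$ removes the dependence on $K$. By Corollary 1, a factor of order $d$ remains.

## 8 Limitations

Apart from Proposition 2, our results concern stationary states of the central flow. We do not prove that the discrete method (3), or its flow, converges to those states, and we report no experiments. Proposition 2 is local and omits $\epsilon$-dampening.

Theorem 1 applies at any fixed gradient, while the upper bounds are for zero gradient. The quantity $\tau$ measures the slowest direction, so a method could do better along a particular gradient. We do not treat momentum, minibatch noise, explicit Hessian probes, or non-diagonal preconditioners.

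## 9 Conclusion

For regular diagonal rules, the best worst-case conditioning is determined, up to constants, by how much uniqueness is required. A single family of methods attains it throughout. RMSProp lies at the end where uniqueness holds for every Hessian, and its zero-gradient preconditioner is optimal there, up to a constant, whenever $K\ge dk$.

## Appendix A: Proofs for RMSProp

### A.1 Preliminaries

For $H\in\mathcal H$, write $\Lambda$ and $\mu$ for its largest and smallest eigenvalues. Choose a positive diagonal $Q$ with $Q\preceq H\preceq kQ$. For $q\in[0,1]$, the weighted AM–GM inequality gives

$$\Lambda^{1-q}Q^q\preceq K^{1-q}\big((1-q)\mu I+qQ\big)\preceq K^{1-q}H.\tag{5}$$

Any pair $(D,\Sigma)$ satisfying (2) also satisfies

$$(D_i-Q_i)^2\,\Sigma_{ii}\le m\,Q_i\,\langle H,\Sigma\rangle.\tag{6}$$

To see this, let $A=H-Q\succeq0$. Since $A\Sigma=(D-Q)\Sigma$, the left side of (6) equals

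$$(A\Sigma A)_{ii}=(A^{1/2}e_i)^\top(A^{1/2}\Sigma A^{1/2})(A^{1/2}e_i)\le A_{ii}\langle A,\Sigma\rangle.$$

Now use $A_{ii}\le(k-1)Q_i$ and $A\preceq(1-1/k)H$.

### A.2 Proof of Proposition 1

**Upper bound.** Here $\Sigma_{ii}=1$, so $\langle H,\Sigma\rangle\le d\Lambda$. By (6) and (5),

$$D\preceq Q+\sqrt{dm\Lambda}\,Q^{1/2}\preceq(1+\sqrt{dKm})H.$$

**Lower bound.** If $H\succ0$ has nonnegative entries, then $\operatorname{diag}(H\mathbf 1)-H$ is a graph Laplacian. Hence $D=\operatorname{diag}(H\mathbf 1)$ is stationary, with $\Sigma=\mathbf 1\mathbf 1^\top$.

Let $\rho=(k-1)/(k+1)$, so that $4\rho^2/(1-\rho^2)=m$. Let $z=\mathbf 1/\sqrt{d-1}\in\mathbb R^{d-1}$, and set

$$H=\begin{pmatrix}a&\rho\sqrt a\,z^\top\\ \rho\sqrt a\,z&I\end{pmatrix},\qquad 0<a\le1.$$

Scaling by the diagonal gives extreme eigenvalues $1\pm\rho$, so $\kappa^\star(H)\le k$. The extreme eigenvalues of $H$ belong to the plane spanned by $e_1$ and $(0,z)$. The trace and determinant on that plane give

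$$\frac{(\kappa(H)+1)^2}{\kappa(H)}=\frac{(1+a)^2}{a(1-\rho^2)}.$$

Thus $\kappa(H)=k$ at $a=1$, and $\kappa(H)\to\infty$ as $a\to0$. Choose $a$ with $\kappa(H)=K$. Then $1/a\ge(1-\rho^2)K/4$, and

$$\tau(D,H)\ge D_1(H^{-1})_{11}=\frac{1+\rho\sqrt{(d-1)/a}}{1-\rho^2}\ge1+\tfrac14\sqrt{(d-1)Km}.\qquad\square$$

### A.3 Proof of Proposition 2

Put $\beta=\beta_2$, $D=\operatorname{diag}(H\mathbf 1)$ and $x_t=(-1)^tw_t$. With operations taken entrywise, one step is the map $\Phi$ given by

$$\nu^+=\beta\nu+(1-\beta)(Hx)^{2},\qquad x^+=-x+\eta\,Hx/\sqrt{\nu^+}.$$

It fixes $x^*=\frac\eta2\mathbf 1$, $\nu^*=(Hx^*)^2$. Write $x=x^*+\xi$ and $\nu_i=\nu_i^*(1+4\zeta_i/\eta)$. With $A=D^{-1}H$, the linearization $J$ is

$$\xi^+=(2\beta A-I)\xi-2\beta\zeta,\qquad \zeta^+=(1-\beta)A\xi+\beta\zeta.$$

The matrix $A$ is diagonalizable. Each of its eigenvalues $\lambda\in(0,1]$ contributes the two roots of

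$$\chi(z)=(z-1)(z+\beta)+2\beta\lambda(z+1).$$

We have $\chi(1)=4\beta\lambda>0$, $\chi(-1)=2(1-\beta)>0$ and $|\chi(0)|\le\beta<1$. Both roots therefore lie inside the unit disk, and the fixed point is attracting. For $\lambda=1/\tau<\frac12$,

$$\chi(1-2\lambda)=-2\lambda(1-\beta)(1-2\lambda)<0.$$

So $J$ has an eigenvalue $z_0\in(1-2/\tau,1)$.

Choose $\rho\in(1-2/\tau,z_0)$ that is not the modulus of an eigenvalue. Split the state space into the spectral subspaces $E_-$ and $E_+\ne0$ for moduli below and above $\rho$. In suitable norms, $J$ scales lengths by at most $\rho-2\varepsilon$ on $E_-$ and at least $\rho+2\varepsilon$ on $E_+$, for some $\varepsilon>0$. Use the maximum of these norms on the sum. Take a forward-invariant neighborhood in the basin on which $\Phi-J$ is $\varepsilon$-Lipschitz.

If the difference $v\ne0$ of two states there has $\|v_+\|\ge\|v_-\|$, this inequality persists, and $\|v_+\|$ is multiplied by at least $\rho+\varepsilon$ at each step. Hence two distinct states whose orbits both converge as $O(\rho^t)$ must have $\|v_+\|<\|v_-\|$. Such states lie in a Lipschitz graph over a subset of $E_-$, which is a null set.

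Finally, suppose $w_t+w_{t+1}=O(\rho^t)$. Then $x_t-x_{t+1}=O(\rho^t)$, and summing gives $x_t-x^*=O(\rho^t)$. Since $\sqrt{\nu_t}=\eta Hx_t/(x_t+x_{t+1})$, also $\nu_t-\nu^*=O(\rho^t)$. The initial state therefore belongs to the null set. $\square$

## Appendix B: Proofs of the Lower Bounds

### B.1 Proofs of Lemma 1 and Corollary 1

**Lemma 1.** Let $y$ be the unit vector along $D^{1/2}u$. After a sign change, write $y=\sqrt\ell\,e_i+\sqrt{1-\ell}\,z$, where $z\perp e_i$ is a unit vector. Define

$$v=\sqrt{1-\ell}\,e_i-\sqrt\ell\,z,\qquad A=I-(1-1/T)vv^\top,\qquad H=D^{1/2}AD^{1/2}.$$

The eigenvalues of $A$ are $1/T,1,\dots,1$, and $Ay=y$. This proves every claim except the bound on $\kappa^\star(H)=\kappa^\star(A)$.

On the plane with basis $(e_i,z)$, the matrix $A$ has diagonal entries $a,b$ and off-diagonal entry $c$, where

$$a=1-(1-\tfrac1T)(1-\ell),\qquad b=1-(1-\tfrac1T)\ell,\qquad c^2\le\ell,\qquad ab-c^2=\tfrac1T.$$

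Since $\ell\le\frac12$, we have $a\le b\le1$. Let $Q$ be diagonal, with $a$ in position $i$ and $b$ elsewhere. Then $Q^{-1}A$ has eigenvalues $1\pm\rho$ on the plane, where $\rho=|c|/\sqrt{ab}$. Any remaining eigenvalues equal $1/b$, and

$$1\le\frac1b\le\frac{y^\top Ay}{y^\top Qy}\le1+\rho.$$

Thus $\kappa^\star(A)\le(1+\rho)/(1-\rho)$. Since $(t-1)^2/t$ increases for $t\ge1$,

$$\frac{(\kappa^\star(A)-1)^2}{\kappa^\star(A)}\le\frac{4\rho^2}{1-\rho^2}=4c^2T\le4\ell T.\qquad\square$$

**Finding certificates.** Suppose all off-diagonal entries of $H$ are positive, and $D$ is stationary for $H$. By the Perron–Frobenius theorem, the least eigenvalue of $D-H$ is simple and has a positive unit eigenvector $u$. Since $D-H\succeq0$, its kernel is contained in $\operatorname{span}u$. By (2), $u$ certifies $D$.

**Corollary 1.** Apply this observation to $I+\mathbf 1\mathbf 1^\top$. Choose $i$ with $\ell_i(D,u)\le1/d$. If $dm/4\ge1$, use Lemma 1 with $T=dm/4$. Otherwise take $H=D$. $\square$

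### B.2 Setup for Theorems 1 and 2

Let $q=q(\theta)$ for Theorem 1, and $q=\frac12$ for Theorem 2. Put

$$r=\frac1q-1,\qquad T=\min\{K,\ K^{1-q}(dm/12)^q\},\qquad \delta=\frac TK.$$

Then

$$\delta^rT=T^{1/q}K^{-r}\le dm/12.\tag{7}$$

Since $\tau(\mathcal R)\ge1$, it suffices to show $\tau(\mathcal R)\ge T$ when $T>1$. **For the rest of Appendix B, assume for a contradiction that $\tau(\mathcal R)<T$.**

Let $\Omega$ be the set of diagonal matrices with entries in $[\delta,1]$. Note that $1/K<\delta\le1$. We need four facts.

**(a) Every $D\in\Omega$ has $\mathcal D(D)=D$.** Let $E=\mathcal D(D)\succeq D$, with covariance $\Sigma$. If $E_i>D_i$, then (2) forces row $i$ of $\Sigma$ to vanish. Lower the $i$th entry of $D$ to $1/K$, and call the result $H$. Then $H\in\mathcal H$, and $E$ is still stationary for $H$. But $\tau(E,H)\ge KE_i\ge T$, a contradiction.

**(b) A vector certifying $D\in\Omega$ has no zero entry.** If $u_i=0$, then $D$ is stationary for the matrix $H$ constructed in (a), and $\tau(D,H)\ge T$.

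**(c) Certification passes to limits.** Suppose $u_n$ certifies $D_n$, with $u_n\to u$ and $D_n\to D\succ0$. Define

$$H(D,u)=\frac12\Big(D+\frac{Duu^\top D}{u^\top Du}\Big).$$

Then $0\prec H(D,u)\preceq D$, and the kernel of $D-H(D,u)$ is $\operatorname{span}u$. We have $\mathcal D(H(D_n,u_n))=D_n$. Continuity gives $\mathcal D(H(D,u))=D$, so $u$ certifies $D$.

**(d) Certificates have continuous approximations.** For $\varepsilon>0$ and $D\in\Omega$, Section B.1 gives a positive unit vector $u_\varepsilon(D)$ certifying $\mathcal D(D+\varepsilon\mathbf 1\mathbf 1^\top)$. It is continuous in $D$, because it belongs to a simple eigenvalue of a continuously varying matrix.

Suppose $\varepsilon_n\to0$ and $D_n\to D$ in $\Omega$. By (a) and continuity, $\mathcal D(D_n+\varepsilon_n\mathbf 1\mathbf 1^\top)\to D$. By (c) and (b), every limit point of $u_{\varepsilon_n}(D_n)$ is a strictly positive vector certifying $D$.

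Now let $D^i\in\Omega$ be the identity with entry $i$ replaced by $\delta$. Fix a sequence $\varepsilon_n\to0$ along which $u_{\varepsilon_n}(D^i)\to u^i$ for every $i$. The main step is the following comparison.

**Lemma 2.** Suppose $r>0$ and $\delta<1$. Under the hypotheses of either theorem, every pair $i\ne j$ satisfies at least one of

$$\delta\,(u^i_i)^2\le\delta^r(u^i_j)^2,\qquad\qquad \delta\,(u^j_j)^2\le\delta^r(u^j_i)^2.\tag{8}$$

### B.3 Proof of Lemma 2 under $\theta$-Uniqueness

Here $\theta>1$. Put $\omega=1/(1+\theta)=(1-r)/2$, which is zero when $\theta=\infty$. Fix $i\ne j$, and call $u_j/u_i$ the *ratio* of a positive vector $u$.

Consider $D,D'\in\Omega$ that agree outside coordinates $i,j$ and satisfy

$$a:=D_i'-D_i>0,\qquad b:=D_j-D_j'>0.$$

Define their slope and relative distance by

$$s=\frac ab,\qquad \gamma=\frac a{D_i}+\frac b{D_j'}.$$

**Step 1: constructing a common Hessian.** Suppose positive vectors $u,u'$ certify $D,D'$, with ratios $t,t'$. We claim that

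$$tt'=s\quad\Longrightarrow\quad t/t'\ge1-\omega\gamma.\tag{9}$$

We may assume $t<t'$. Let $N(t)$ be zero outside rows and columns $i,j$, where it equals

$$\begin{pmatrix}t&-1\\-1&1/t\end{pmatrix}.$$

It is positive semidefinite of rank one, and $N(t)u=0$. Put $c=a/(t'-t)$. Since $tt'=a/b$, we also have $c(1/t-1/t')=b$. Therefore

$$H:=D-cN(t)=D'-cN(t'),$$

and both $D$ and $D'$ are stationary for $H$.

Let $\Delta=1-t/t'$. Then $ct\le ct'=a/\Delta$ and $c/t'\le c/t=b/\Delta$. Both $cD^{-1}N(t)$ and $cD'^{-1}N(t')$ thus have trace at most $\gamma/\Delta$. It follows that

$$H\succeq(1-\gamma/\Delta)D,\qquad H\succeq(1-\gamma/\Delta)D'.$$

If $\Delta>\omega\gamma$, this contradicts $\theta$-uniqueness. This proves (9).

**Step 2: removing the equality constraint.** Write $t_n(E)$ for the ratio of $u_{\varepsilon_n}(E)$. Suppose $u_{\varepsilon_n}(D)$ and $u_{\varepsilon_n}(D')$ converge along a common subsequence, with limiting ratios $t,t'$. We claim that

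$$\max\{t^2/s,\ s/t'^2\}\ge1-\omega\gamma.\tag{10}$$

If $tt'=s$, this is (9).

Suppose $tt'>s$. For $0\le z\le b$, let $E(z)$ be $D'$ with entry $j$ replaced by $D_j-z$. The continuous function

$$z\mapsto z\,t_n(D)\,t_n(E(z))-a$$

is negative at $0$ and, for large $n$, positive at $b$. Choose a zero $z_n$. Pass to a subsequence along which $z_n\to z$ and $u_{\varepsilon_n}(E(z_n))$ converges. By (d), the limit certifies $E(z)$ and has a ratio $\tilde t\in(0,\infty)$. We get $zt\tilde t=a$, so $z>0$.

The pair $D,E(z)$ has slope $a/z=t\tilde t$ and relative distance at most $\gamma$. By (9),

$$1-\omega\gamma\le t/\tilde t=t^2z/a\le t^2/s.$$

Suppose instead that $tt'<s$. For $0\le z\le a$, let $E(z)$ be $D$ with entry $i$ replaced by $D_i'-z$. The function

$$z\mapsto b\,t_n(E(z))\,t_n(D')-z$$

is positive at $0$ and, for large $n$, negative at $a$. The same limiting argument gives a certificate of some $E(z)$ with ratio $\tilde t$, where $z=b\tilde tt'>0$. The pair $E(z),D'$ has slope $\tilde tt'$ and relative distance at most $\gamma$. By (9),

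$$1-\omega\gamma\le\tilde t/t'=z/(bt'^2)\le s/t'^2.$$

This proves (10).

**Step 3: chaining along a curve.** Fix $0<p<r$. Join $D^i$ to $D^j$ inside $\Omega$ by the curve

$$D_i^p+D_j^p=1+\delta^p,$$

keeping all other entries equal to one. Parametrize it by $\lambda=\log(D_i/D_j)\in[\log\delta,-\log\delta]$. Along this curve,

$$-\frac{dD_i}{dD_j}=S(\lambda):=e^{(1-p)\lambda}.$$

Divide the interval into equal steps of length $h$, with endpoints $\lambda_0,\dots,\lambda_N$. The slope between consecutive points is an average of $S$ against the smooth positive weight $-dD_j/d\lambda$. Hence, uniformly in $l$,

$$s_l=S(\lambda_l+h/2)\,(1+O(h^2)).$$

Also, $(1+a/D_i)(1+b/D_j')=e^h$ for each step, so $\gamma_l\le e^h-1$.

Since $(1-p)/2>\omega$, we can fix $h$ so small that, for every $l$,

$$\max\Big\{\frac{S(\lambda_l)}{s_l},\ \frac{s_l}{S(\lambda_{l+1})}\Big\}=1-\frac{1-p}2h+O(h^2)<1-\omega\gamma_l.\tag{11}$$

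Pass to a subsequence along which $u_{\varepsilon_n}$ converges at all $N+1$ points. Let $t_{(l)}$ be the limiting ratios. The endpoint limits are still $u^i$ and $u^j$. By (10) and (11),

$$t_{(l)}^2\le S(\lambda_l)\quad\Longrightarrow\quad t_{(l+1)}^2<S(\lambda_{l+1}).$$

By induction, either $t_{(0)}^2>\delta^{1-p}$ or $t_{(N)}^2<\delta^{p-1}$. These are strict versions of the two inequalities in (8), with $p$ in place of $r$. The vectors $u^i,u^j$ do not depend on $p$, so letting $p\uparrow r$ proves (8). $\square$

### B.4 Proof of Lemma 2 under the Valley Hypothesis

Here $r=1$. Suppose both inequalities in (8) fail. Let

$$E=D^j-D^i=(1-\delta)(e_ie_i^\top-e_je_j^\top).$$

Then $c_0:=(u^i)^\top Eu^i$ and $c_1:=-(u^j)^\top Eu^j$ are positive. Choose $0<\alpha<\min\{\delta,c_0/4,c_1/4\}$, and define

$$f(y)=\alpha\big(|y|^{c_1/\alpha}+|1-y|^{c_0/\alpha}-1\big),\qquad H(y)=D^i+yE+f(y)I.$$

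The function $f$ is $C^3$, with $f''>0$ and $f>-\delta$. So $H$ defines a convex valley on an open interval containing $[0,1]$.

We have $f(0)=f(1)=0$, $f'(0)=-c_0$ and $f'(1)=c_1$. Thus

$$H(0)=D^i,\qquad H(1)=D^j,\qquad (u^i)^\top H'(0)u^i=(u^j)^\top H'(1)u^j=0.$$

Since $u^i$ and $u^j$ certify $D^i$ and $D^j$, both $0$ and $1$ are equilibria. This contradicts the hypothesis. $\square$

### B.5 Completing the Proofs of Theorems 1 and 2

We find $D\in\Omega$, a certificate $u$, and a coordinate whose share satisfies

$$\ell\le\min\{1/2,\ 3\delta^r/d\}.\tag{12}$$

If $r=0$ or $\delta=1$, take $D=I$, any certificate supplied by (d), and a coordinate of share at most $1/d$.

Otherwise, apply Lemma 2 to all $\binom d2$ pairs. Some $i$ satisfies the first inequality in (8) for at least $n:=\lceil(d-1)/2\rceil$ indices $j$. Take $D=D^i$, $u=u^i$ and $\ell=\ell_i(D,u)$. Summing over those indices gives

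$$\frac\ell{1-\ell}=\frac{\delta u_i^2}{\sum_{j\ne i}u_j^2}\le\frac{\delta^r}{n}.$$

Since $n\ge\max\{1,d/3\}$, this proves (12).

Lemma 1 now gives an $H\succ0$ for which $D$ is stationary and $\tau(D,H)=T$. It has $\kappa(H)\le T/\delta=K$. By (12) and (7), $4\ell T\le m$, so $\kappa^\star(H)\le k$. Hence $H\in\mathcal H$, contradicting $\tau(\mathcal R)<T$. $\square$

## Appendix C: Proof of Theorem 3

Here $r=1/q-1$ equals $0$ for $\theta\le1$, equals $(\theta-1)/(\theta+1)$ for $1<\theta<\infty$, and equals $1$ for $\theta=\infty$.

**Existence.** Let $H\succ0$. Put $\psi(x)=x^r/r$, or $\psi(x)=\log x$ if $r=0$. Minimize

$$\sum_i\psi(D_i)+d\,\psi(M)\qquad\text{subject to}\qquad H\preceq D\preceq MI,\quad D\text{ diagonal}.$$

Feasibility implies $D_i\ge H_{ii}>0$, and the sublevel sets are compact, so a minimizer exists. The feasible set is convex, so this point also minimizes the linearization of the objective there. That linear semidefinite program is strictly feasible. It therefore has multipliers $\Sigma\succeq0$ and $\lambda_i\ge0$ with

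$$\Sigma_{ii}=D_i^{r-1}+\lambda_i,\qquad \sum_i\lambda_i=dM^{r-1},\qquad (D-H)\Sigma=0,\qquad\lambda_i(M-D_i)=0.$$

In particular $M=\max_iD_i$. Taking $\pi_i=\lambda_i/(dM^{r-1})$ gives (4).

**Uniqueness.** Let $(D,\Sigma,\pi)$ and $(D',\Sigma',\pi')$ satisfy (2) and (4) for the same symmetric $H$. If $\theta<\infty$, assume $H\succ-\theta D$ and $H\succ-\theta D'$. We can choose a finite $\vartheta\ge0$, with $\vartheta<\max\{1,\theta\}$, such that $H\succeq-\vartheta D$ and $H\succeq-\vartheta D'$. Define

$$x_i=\frac{D_i'}{D_i},\qquad \phi(x)=\frac{x-1}{x+\vartheta}.$$

Let $A=H+\vartheta D$ and $C=D'+\vartheta D$. Since $0\preceq A\preceq C$, we have $AC^{-1}A\preceq A$. Pair this inequality with $\Sigma$ and use $A\Sigma=(1+\vartheta)D\Sigma$. The result is

$$\sum_iD_i\Sigma_{ii}\,\frac{1+\vartheta}{x_i+\vartheta}\le\sum_iD_i\Sigma_{ii},\qquad\text{that is,}\qquad\sum_iD_i\Sigma_{ii}\,\phi(x_i)\ge0.$$

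The function $\phi$ is increasing, and $x_i\le M'/M$ on the support of $\pi$. So (4) gives

$$\sum_iD_i^r\phi(x_i)+dM^r\phi(M'/M)\ge0.$$

Add the same inequality with $D$ and $D'$ exchanged. This yields

$$\sum_iD_i^rE(x_i)+dM^rE(M'/M)\ge0,\qquad E(x):=(x-1)\Big(\frac1{x+\vartheta}-\frac{x^r}{1+\vartheta x}\Big).\tag{13}$$

We show that $E(x)<0$ for $x\ne1$. The second factor of $E$ has the sign of $-\xi(x)$, where

$$\xi(x)=r\log x+\log(x+\vartheta)-\log(1+\vartheta x),\qquad x\xi'(x)=r-\frac{(\vartheta^2-1)x}{(x+\vartheta)(1+\vartheta x)}.$$

If $\vartheta<1$, then $\xi'>0$. If $1\le\vartheta<\theta$, the inequality $(x+\vartheta)(1+\vartheta x)\ge(1+\vartheta)^2x$ gives

$$x\xi'(x)\ge r-\frac{\vartheta-1}{\vartheta+1}>0.$$

Since $\xi(1)=0$, the claim follows. Inequality (13) now forces every $x_i=1$. This proves $\theta$-uniqueness, which includes uniqueness for $H\succ0$.

**Conditioning.** Let $H\succ0$ have largest eigenvalue $\Lambda$. By (2) and (4),

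$$\langle H,\Sigma\rangle=\sum_iD_i\Sigma_{ii}\le2dM^r,\qquad dM^{1+r}\le\operatorname{tr}(D\Sigma D)=\langle H^2,\Sigma\rangle\le\Lambda\langle H,\Sigma\rangle.$$

Hence $M\le2\Lambda$, and so $\tau(D,H)\le2\kappa(H)$.

Now let $H\in\mathcal H$, with $Q$ as in Section A.1. If $D_i>2Q_i$, then (4) and (6) give

$$\tfrac14D_i^{1+r}\le(D_i-Q_i)^2\Sigma_{ii}\le2dm\,Q_i(2\Lambda)^r.$$

Raising this to the power $q=1/(1+r)$ gives $D_i\le8(dm)^q\Lambda^{1-q}Q_i^q$. Including the coordinates with $D_i\le2Q_i$, and using (5), we obtain

$$D\preceq2Q+8(dm)^q\Lambda^{1-q}Q^q\preceq\big(2+8K^{1-q}(dm)^q\big)H.$$

**Continuity.** Let $H_n\to H\succ0$, with stationary triples $(D_n,\Sigma_n,\pi_n)$. Since $H_n\preceq D_n\preceq2\lambda_{\max}(H_n)I$, the entries of $D_n$ stay bounded above and away from zero. By (4), the matrices $\Sigma_n$ are bounded too. Conditions (2) and (4), including $\pi_i(M-D_i)=0$, pass to limits. By uniqueness, every limit point of $D_n$ is $\mathcal D(H)$. The rule is therefore regular.

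**Convex valleys.** Let $r=1$, and define $F(D)=\operatorname{tr}D+d\max_iD_i$. If $(D,\Sigma)$ satisfies (4), then $\Sigma_{ii}=1+d\pi_i$. Thus $\langle\Sigma,D'\rangle\le F(D')$ for every diagonal $D'$, with equality at $D'=D$.

Suppose $y\ne y'$ are equilibria, with pairs $(D,\Sigma)$ and $(D',\Sigma')$. The function $\langle\Sigma,H(\cdot)\rangle$ is strictly convex and has zero derivative at $y$. Hence

$$F(D')\ge\langle\Sigma,D'\rangle\ge\langle\Sigma,H(y')\rangle>\langle\Sigma,H(y)\rangle=\langle\Sigma,D\rangle=F(D).$$

Exchanging $y$ and $y'$ gives the opposite strict inequality, a contradiction. $\square$

**Ordinary RMSProp.** Set $r=1$, drop the constraint $D\preceq MI$, and delete the terms containing $M$ or $\pi$. For boundedness, use $\operatorname{tr}D=\langle H,\Sigma\rangle\le d\Lambda$. The arguments for existence, uniqueness, continuity and convex valleys then apply to $\mathcal R_{\rm RMS}$. The uniqueness statement in this case is due to Cohen et al. (2025).
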